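# Optimal Error Exponents for Sample Path Policy Selection in Stochastic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A policy for a finite horizon stochastic dynamic program is to be chosen from $n$ simulated sample paths. We determine, up to a universal constant, the best exponential rate that can be guaranteed for the probability of missing the optimal cost by more than $\varepsilon$. The rate is $\varepsilon^2/C$, where $C$ is the mass of the smallest measure that dominates the occupation measures of all policies. It involves no number of states, no logarithm and no further factor of the horizon. The state space may be any Borel space, the transition law need only be measurable, and one procedure attains the rate without knowing $C$. For selecting an optimal first action with a completely unknown gap, at most a squared logarithm is lost, and an iterated logarithm must be lost. Exponential convergence also holds for infinite action spaces. This answers the two questions left open by Fu and Jin (2005).

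*Keywords:* stochastic dynamic programming; ordinal optimization; large deviations; general state spaces; coverability.

2020 Mathematics Subject Classification: Primary 90C40; Secondary 60F10, 65C05

## 1. Introduction

Suppose that a Markov decision process (MDP) can be simulated, but that its transition law cannot be written down. Ordinal optimization (Ho et al. 1992, Dai 1996, Glynn and Juneja 2004) rests on the fact that the probability of a wrong decision can fall exponentially in the simulation budget. Fu and Jin (2005) established this for dynamic programs with finitely many states and actions. With $T$ periods, state space $\mathcal S$ and a gap $\Delta$ between the two best first actions, their exponent per sample tree is at most of order $\Delta^2(\Delta/|\mathcal S|)^{T-2}$. They left open the rate for infinite state spaces and the treatment of infinite action spaces.

The first question cannot be settled by a better analysis of their estimator, which pools repeated visits to a state. Let the next state be uniform on $[0,1]$, and let two actions there have independent fair-coin costs. No state is visited twice, so the estimate tends to the expected minimum of two coins, $1/4$, whereas the true value is $1/2$.

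Our purpose is to identify what governs the exponent once the number of states is meaningless. The answer is the *total reachability* $C$, defined in Section 2. We construct a procedure whose exponent is at least a universal multiple of $\varepsilon^2/C$ on every MDP with a Borel state space and finitely many actions. We also show that no better guarantee in terms of $\varepsilon$ and $C$ is possible. The procedure uses only complete paths from the initial state, and never restarts the simulator at an intermediate state.

The closest earlier results are of three kinds.

- **Finite MDPs.** Exponential error bounds for planning were given by Feldman and Domshlak (2014). Hu et al. (2026) characterize the exponent of a fixed sampling policy in ergodic discounted problems and extend their framework to linear MDPs. Sample complexity in terms of the numbers of states and actions is well understood (Ménard et al. 2021, Domingues et al. 2021, Zamir et al. 2026).
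- **Sparse sampling.** The method of Kearns et al. (2002) allows any state space. It needs restarts, and its cost is exponential in $T$ even when $C$ is small.
- **Coverability.** The quantity $C$ is the sum over periods of the cumulative reachability of Xie et al. (2023), whose maximum over periods is their coefficient $C_{\rm cov}$; see also Amortila et al. (2024). Given a finite function class closed under the Bellman operator, the bound of Xie et al. corresponds to an exponent of order $\varepsilon^2/(T^2C_{\rm cov}\log n)$. Without such representation assumptions, coverability does not give efficient finite-sample learning (Jia et al. 2023, Krishnamurthy et al. 2025).

We show that the exponent requires no representation assumption, and we find its exact order. As in the density estimation bounds of Devroye (1983), the sample size at which the exponential regime begins depends on the problem. Remark 3.2 shows that it must.

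Section 2 sets up the problem. Section 3 describes the procedure and proves the matching bounds. Section 4 treats unknown gaps and infinite action spaces. The Appendix proves the main lemma.

## 2. Problem Setting

There are $T\ge1$ periods, a standard Borel state space $\mathcal S$ and a fixed initial state $X_1=x_1$. Until Theorem 4.3 the action set $\mathcal A$ is finite. The feasible sets $\mathcal A_k(x)\subseteq\mathcal A$ are nonempty and depend measurably on $x$. Put
$$\Xi=\{(k,x,a):1\le k\le T,\ x\in\mathcal S,\ a\in\mathcal A_k(x)\},\qquad \xi_k=(k,X_k,A_k),$$
where $A_k$ is the action taken in period $k$.

The *outcome* $(c_k,X_{k+1})$ of period $k$, consisting of a cost and the next state, is drawn from a Borel kernel on $[0,1]\times\mathcal S$ given $\xi_k$. Any discounting is absorbed into the costs, which are scaled so that $\sum_kc_k\le1$ almost surely under every policy. We write $M$ for the MDP, $J(\pi)=E^\pi\sum_kc_k$ for the cost of a policy, and $J^*=\inf_\pi J(\pi)$.

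A *procedure* knows $T$, $\mathcal S$, $x_1$, the feasible sets and the budget $n$. It generates at most $n$ paths, each under a policy that may depend on the earlier paths, and returns a policy $\hat\pi_n$. Its exponent is
$$I(M,\varepsilon)=\liminf_{n\to\infty}-\frac1n\log P\big(J(\hat\pi_n)>J^*+\varepsilon\big).$$

Let $Q(a)$ be the optimal cost when the first action is $a$. The *gap* $\Delta$ is the least positive value of $Q(a)-J^*$. A *false selection* occurs when the first action of $\hat\pi_n$ is not optimal, and $I_{\rm FS}(M)$ denotes the exponent of that event. Thus
$$I_{\rm FS}(M)\ge I(M,\varepsilon)\qquad\text{for all }\varepsilon<\Delta. \tag{1}$$

The occupation measure of $\pi$ is $d^\pi(B)=E^\pi\sum_k\mathbf 1\{\xi_k\in B\}$. In period $k$ it is at most $|\mathcal A|^k$ times that of the uniformly random policy. Taking an essential supremum of densities therefore gives a least measure $\mu$ on $\Xi$ with $d^\pi\le\mu$ for all $\pi$. The *total reachability* is
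$$C=C(M)=\mu(\Xi),\qquad T\le C\le\sum_{k=1}^T|\mathcal A|^k .$$

It is often far below this upper bound:

- If $\mathcal S$ is finite, then $C\le T|\mathcal S||\mathcal A|$.
- If all next-state laws have densities at most $b$ with respect to one probability measure, then $C\le Tb|\mathcal A|$.
- If the state consists of a controlled component with $b$ values (an inventory level, say) and an arbitrary exogenous process, then again $C\le Tb|\mathcal A|$.

## 3. Sample Path Error Exponents

The procedure works through a fixed list of finite models. It follows the first model that promises to reach an undersampled part of $\Xi$, until that part has been sampled or the model has been refuted. Taking the first unrefuted hypothesis on a list goes back to Gold (1967). Exploration by eliminating models appears in Lattimore et al. (2013), and exploration without regard to costs in Jin et al. (2020).

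**Simple functions.** Fix finite Borel partitions $\mathcal P_1,\mathcal P_2,\dots$ of $\mathcal S$, each refining the preceding one, that together generate the Borel sets. Choose them so that the feasible sets are constant on the members of $\mathcal P_1$. An *$\ell$-cell* is a subset of $\Xi$ of the form $\{k\}\times B\times\{a\}$ with $B\in\mathcal P_\ell$.

A function on $\Xi$ is *simple* if it is rational valued and constant on the $\ell$-cells for some $\ell$. A *simple policy* is a deterministic Markov policy whose decision rules are constant on the members of some $\mathcal P_\ell$. For $f\ge0$ and a path $\omega$, put
$$u(f,\omega)=\min\Big\{1,\Big(\sum_{k=1}^Tf(\xi_k)\Big)^{1/2}\Big\},\qquad U_\pi(f)=E^\pi u(f,\cdot).$$

**Models.** A *model* $m$ has levels $\ell_1,\dots,\ell_{T+1}$. Its period $k$ *bins* are the products of a cost interval, from a partition of $[0,1]$ into $2^{\ell_{k+1}}$ equal intervals, with a member of $\mathcal P_{\ell_{k+1}}$. For $\xi$ in period $k$, the model specifies a strictly positive rational probability vector $q(\cdot|\xi)$ on these bins, constant on the $\ell_k$-cells.

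A simple policy or function *fits* $m$ if, in each period $k$, it depends on the state only through its member of $\mathcal P_{\ell_k}$. If $\pi$ fits $m$, the pair defines a finite Markov chain of bins, with expectation $E^{m,\pi}$. Let $F_m$ be the minimum of $1$ and the sum of the upper endpoints of the $T$ cost intervals, and put $J^m(\pi)=E^{m,\pi}F_m$.

**Tasks and tests.** A *task* is a triple $(m,\pi,g)$ in which $\pi$ and $g\ge0$ fit $m$. Its *claim* is $E^{m,\pi}u(g,\cdot)$. A *test* of $m$ is a function
$$w(\xi,z)=\frac14\,\frac{p'(z|\xi)-q(z|\xi)}{p'(z|\xi)+q(z|\xi)}, \tag{2}$$
where $z$ is a bin of $m$ and the probability vector $p'(\cdot|\xi)$ is a simple function of $\xi$, of any level.

Enumerate the tasks, and the tests of each model, once and for all. The first $\lceil n^{1/4}\rceil$ tasks are called *admissible*. The *trace* of a path is the sequence of $\ell(n)$-cells that it visits, where $\ell(n)\to\infty$ so slowly that there are $O(n^{1/4})$ traces.

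**A run.** The building block is a *run* with parameters $\beta>0$ and $\varepsilon\in(0,1)$. It has an exploration stage and a selection stage. Write $N(f)$ for the sum of $f$ over all transitions observed so far in the exploration stage of the run. A model is permanently *rejected* as soon as, at the end of a path, $N(w)>2\beta$ for one of its first $n$ tests.

*Exploration* consists of phases $j=1,\dots,\bar\jmath$, where $\bar\jmath$ is the least integer with $2^{-\bar\jmath}\le\varepsilon/720$. In phase $j$ put $\delta=2^{-j}$ and repeat the following two steps.

(i) Call an admissible task $(m,\pi,g)$ *open* if its claim is at least $\delta$, $m$ has not been rejected, and $N(g)<\beta$. Generate one path with the policy of the first open task, or of task 1 if none is open.

(ii) Let $t$ be the number of paths in the phase so far, of which $t_i$ came from task $i$. End the phase if one can set aside at most $\delta t/1000$ of these paths, and find a measure $\nu$ on the $\ell(n)$-cells, such that
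$$\#\{\text{retained paths from task $i$ that visit }B\}\le t_i\,\nu(B)\quad\text{for all $i$ and all $\ell(n)$-cells }B, \tag{3}$$
$$\kappa\,\beta\,\nu(\Xi)\le\delta^2t,\qquad\text{where }\kappa=10^{14}. \tag{4}$$

The measure $\nu$ is an empirical substitute for the unknown $\mu$. Paths are set aside only for the purpose of step (ii), and still count in $N$.

*Selection* is a bisection on the optimal cost. For a number $v$, let $\pi_v$ be the policy of the first admissible task whose model was not rejected and which has $J^m(\pi)\le v$, if such a task exists. Start with any incumbent policy and $b=h=1$. While $h>\varepsilon$, do the following.

(iii) Put $v=b-h/2$. If $\pi_v$ exists, generate $\lceil128\beta/h^2\rceil$ new paths with it. If their mean cost is at most $v+3h/16$, make $\pi_v$ the incumbent and replace $b$ by $b-h/4$. In every case, then replace $h$ by $3h/4$.

The run returns the final incumbent.

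We repeatedly use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^\gamma$ with probability at most $e^{-\gamma}$.

**Lemma 3.1:** Let $Y_1,Y_2,\dots$ be adapted variables in $[0,1]$, and let $y_s$ be the conditional mean of $Y_s$ given the past. For $\gamma>0$, each of the statements
$$\sum_{s\le t}Y_s\le2\sum_{s\le t}y_s+\gamma\ \text{ for all }t,\qquad\qquad\sum_{s\le t}Y_s\ge\frac12\sum_{s\le t}y_s-\gamma\ \text{ for all }t$$
fails with probability at most $e^{-\gamma}$.

*Proof.* By convexity, the conditional means of $e^{Y_s}$ and $e^{-Y_s}$ are at most $e^{2y_s}$ and $e^{-y_s/2}$. Apply Ville's inequality. □

The next two lemmas show that a run is reliable and that it is short.

**Lemma 3.2:** Fix $M$, $\varepsilon$ and $r\in(0,1]$, and let $\beta=rn$. The probability that a run ends within $n$ paths and returns a policy of cost greater than $J^*+\varepsilon$ is $O(ne^{-rn})$. The implied constant may depend on $M$, $\varepsilon$ and $r$.

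*Proof.* The proof is given in the Appendix. □

**Lemma 3.3:** Fix $M$ and $\varepsilon_0>0$. Let $O(\log n)$ runs with prescribed parameters $(\beta_l,\varepsilon_l)$, $\varepsilon_l\ge\varepsilon_0$, be carried out in succession. With probability at least $1-e^{-\gamma}$, the total number of paths they need is at most
$$6\cdot10^{20}\,C\sum_l\frac{\beta_l}{\varepsilon_l^2}+2\cdot10^6\,\frac{\gamma}{\varepsilon_0}+o(n), \tag{5}$$
where the $o(n)$ term is deterministic.

*Proof.* The *type* of an exploration path consists of its run, phase, task and trace. There are $O(\sqrt n)$ types per phase and $O(\sqrt n\log n)$ in all. At a given time, let $n_\tau$ be the number of paths of type $\tau$. Let $e_\tau$ be the number of paths with the same run, phase and task, multiplied by the probability of the trace under that task's policy.

The *excess* $\sum_\tau(n_\tau-2e_\tau)_+$ is the maximum of $\sum_{\tau\in V}(n_\tau-2e_\tau)$ over sets $V$ of types. Apply Lemma 3.1 to the indicator of each $V$ and take a union bound. With probability at least $1-e^{-\gamma}$, the excess never exceeds $\gamma+O(\sqrt n\log n)$.

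Consider a phase after its $t$-th path, and let $X$ be its share of the excess. Set aside $\lceil(n_\tau-2e_\tau)_+\rceil$ paths of each of its types, which is at most $X+O(\sqrt n)$ paths. Since $d^\pi\le\mu$, condition (3) then holds with $\nu=2\mu$. If the phase does not end, it follows that
$$t<2\kappa C\beta/\delta^2\qquad\text{or}\qquad\delta t/1000<X+O(\sqrt n).$$
One more path lowers $X$ by at most $2$. So at every time the length of the phase is at most $2\kappa C\beta/\delta^2+1000X/\delta+O(\sqrt n)$, where $X$ is its share at that time.

Now sum over phases and runs. In run $l$ we have $\delta>\varepsilon_l/1440$, and hence $\sum_j4^j\le\frac43(1440/\varepsilon_l)^2$. Its selection stage uses at most $293\beta_l/\varepsilon_l^2+O(1)$ paths. This gives (5). □

We can now prove the main result. The user specifies either a tolerance or a target exponent, and needs no information about the transition law.

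**Theorem 3.1:** Let $c_0=10^{-22}$.

(a) For each $\varepsilon\in(0,1)$ there is a procedure such that, for every MDP $M$,
$$I(M,\varepsilon)\ge c_0\,\frac{\varepsilon^2}{C(M)}.$$

(b) For each $r\in(0,1)$ there is a procedure such that $I(M,\varepsilon)\ge r$ for all $M$ and $\varepsilon\in(0,1)$ satisfying $c_0\varepsilon^2/C(M)\ge r$. In particular, $I_{\rm FS}(M)\ge r$ whenever $c_0\Delta^2/C(M)>r$.

*Proof.* Both procedures carry out a list of runs, each with new paths, until the list or the budget is exhausted. They return the output of the last completed run, or any policy if there is none.

(a) Use tolerance $\varepsilon$ and $\beta=2^{-l}n$ for $l=\lceil\log_2n\rceil,\dots,1,0$, in that order. Let $r_*$ be the largest power of $1/2$ not exceeding $\varepsilon^2/(2\cdot10^{21}C)$, so that $r_*\ge c_0\varepsilon^2/C$.

Apply Lemma 3.3 with $\gamma=r_*n$ to the runs with $\beta\le r_*n$. Their values of $\beta$ sum to at most $2r_*n$, so (5) is at most $0.7n+o(n)$. For large $n$, except with probability $e^{-r_*n}$, the last completed run therefore has $\beta/n\ge r_*$. Only finitely many such ratios occur. By Lemma 3.2, the probability that any of these runs is completed with a wrong output is $O(ne^{-r_*n})$.

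(b) Use $\beta=rn$ and tolerances $2^{-l}$ for $l=1,\dots,\lceil\log_2(1/r)\rceil$. Given $M$ and $\varepsilon$, the list contains an $l_*$ with $\varepsilon/2<2^{-l_*}\le\varepsilon$. For the runs $l\le l_*$ we have $\sum_l\beta4^l\le16rn/(3\varepsilon^2)$. With $\gamma=rn$, the bound (5) is thus at most $0.4n+o(n)$. Conclude by Lemma 3.2 as before. The last assertion follows from (1). □

**Remark 3.1:** We have not tried to optimize $c_0$, and the procedure is not meant to be computationally practical. What matters is that $c_0$ is the same for all horizons, state spaces, finite action sets and kernels.

The converse uses a standard change of measure (cf. Domingues et al. 2021). If $P_0(E)\ge1/2$, the data processing inequality gives ${\rm KL}(P_0\|P_1)\ge\frac12\log(1/P_1(E))-\log2$. Equivalently,
$$P_1(E)\ge\tfrac14\exp\{-2\,{\rm KL}(P_0\|P_1)\}. \tag{6}$$

**Theorem 3.2:** Let $A\ge2$, $T\ge1$ and $K$ be integers with $\max\{2,T\}\le K\le A^T$, and let $0<\Delta\le1/4$. There are $K$ finite MDPs with horizon $T$, at most $A$ actions per state, gap $\Delta$ and $C\le3K$, such that every procedure satisfies
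$$I_{\rm FS}(M)\le\frac{16\Delta^2}{K}\le\frac{48\Delta^2}{C(M)}$$
on at least one of them.

*Proof.* Build a tree with $K$ leaves by dividing the $K'\ge2$ leaves below each internal node as evenly as possible among $\min\{A,K'\}$ children. Its depth is at most $T$, and it has fewer than $2K$ edges.

The states are the internal nodes and one absorbing state with a single action. The actions at a node are its outgoing edges, and edges to leaves lead to the absorbing state. Only leaf edges incur a cost. In $M_0$ this cost is Bernoulli with mean $1/2$. In $M_i$ the mean at leaf $i$ is lowered to $1/2-\Delta$. Each $M_i$ has gap $\Delta$ and $C\le2K+T\le3K$.

Fix $n$. Under $M_0$, at most one first action is selected with probability greater than $1/2$, and at most $2K/3$ leaves lie below it. Among the other leaves, some leaf $i$ is visited at most $3n/K$ times in expectation. Each visit contributes $-\frac12\log(1-4\Delta^2)\le8\Delta^2/3$ to the divergence between the laws of the data under $M_0$ and $M_i$. By (6), the probability of false selection under $M_i$ is at least $\frac14\exp(-16n\Delta^2/K)$. Some $i$ occurs for infinitely many $n$. □

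By (1) with $\varepsilon=\Delta/2$, the order $\varepsilon^2/C$ in Theorem 3.1 is the best that can be guaranteed, over essentially the whole possible range of $C$. Individual problems may of course be easier.

**Remark 3.2:** The prefactor in the error probability cannot be uniform in $M$. Let one first action cost $1/4$ and lead to an absorbing state. Let the other lead, at no cost, to a uniformly chosen state among $S$ states, each having two actions. In one MDP both actions have fair-coin costs. In another, an action chosen at random in advance for each state costs $0$, and the other costs $1$. In both cases $C\le5$ and $\Delta=1/4$, but the optimal first actions differ. The data have the same law until one of the $S$ states is repeated, which is unlikely when $S$ is much larger than $n^2$.

## 4. Extensions

We first remove the parameter from Theorem 3.1, using a tournament.

**Lemma 4.1:** Given procedures with exponents $I_1,I_2,\dots$, there is one procedure such that, for all $i$, $M$ and $\varepsilon$,
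$$I(M,2\varepsilon)\ge\frac{\min\{I_i(M,\varepsilon),\,\varepsilon^2\}}{108\,i^2}.$$

*Proof.* For $s\ge0$, let group $s$ consist of the indices $2^s\le i<2^{s+1}$, and put $n_s=\lfloor4^{-s}n/6\rfloor$. Use only the groups with $n_s\ge1$. Give each procedure in group $s$ the budget $n_s$.

Then hold rounds in decreasing order of $s$. In round $s$, the outputs of group $s$ and the previous winner each receive $n_s$ new paths, and the lowest sample mean wins. Return the winner of round $0$. The total number of paths is at most $\sum_s(2^{s+1}+1)n_s\le n$.

Let $i$ belong to group $s$. The numbers $\varepsilon_{s'}=(\varepsilon/3)(2/3)^{s-s'}$, $s'\le s$, sum to at most $\varepsilon$. If all sample means in each round $s'\le s$ are accurate to within $\varepsilon_{s'}/2$, the final winner costs at most $\varepsilon$ more than output $i$. By Hoeffding's inequality, each of these finitely many requirements fails with exponent at least $4^{-s'}\varepsilon_{s'}^2/12\ge4^{-s}\varepsilon^2/108$. Output $i$ fails to be $\varepsilon$-optimal with exponent at least $4^{-s}I_i(M,\varepsilon)/6$. Finally, $4^{-s}\ge i^{-2}$. □

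**Theorem 4.1:** There is a procedure with no parameters such that, for all $M$ and $\varepsilon\in(0,1)$,
$$I(M,\varepsilon)\ge\frac{10^{-26}\,\varepsilon^2}{C(M)\log_2^2(4/\varepsilon)},\qquad I_{\rm FS}(M)\ge\frac{10^{-26}\,\Delta^2}{C(M)\log_2^2(4/\Delta)}.$$

*Proof.* In Lemma 4.1, let the $i$-th procedure be that of Theorem 3.1(a) with tolerance $2^{-i}$. Choosing $i$ with $\varepsilon/4<2^{-i}\le\varepsilon/2$ gives the first bound. For the second, let $\varepsilon\uparrow\Delta$ in (1). □

In a one-period problem, equal allocation attains order $\Delta^2/C$ with no parameter. With two periods this is already impossible.

**Theorem 4.2:** For each integer $L\ge2$ there is a finite family of finite two-period MDPs, with common states and actions and with gaps at most $L^{-4}/4$, such that every procedure satisfies
$$I_{\rm FS}(M)\le\frac{86\,\Delta^2}{L\,C(M)}\le\frac{172\,\Delta^2}{C(M)\log\log(1/\Delta)}$$
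on at least one of them.

*Proof.* For $j=1,\dots,L$, put $p_j=L^{-4^j}$ and $K_j=2^jL/p_j$. In $M_0$, first action $j$ costs nothing and leads to state $s_j$ with probability $p_j$, and otherwise to $s_0$. State $s_j$ has $K_j$ actions and $s_0$ has one. All second-period costs are Bernoulli with mean $1/2$.

Obtain $M_{j,a}$ by lowering the mean of action $a$ at $s_j$ to $1/4$, and replacing $p_i$ by $4^{-i}p_i$ for every $i>j$. In $M_{j,a}$,
$$\Delta=\frac{p_j}4,\qquad C\le L+1+L\sum_{i\le j}2^i+L\sum_{i>j}2^{-i}\le2K_jp_j,\qquad\text{so}\qquad\frac{\Delta^2}{C}\ge\frac{p_j}{32K_j}.$$

Fix $n$. Under $M_0$, at least $L/2$ first actions are selected with probability at most $1/2$. One of them, $j$, is used at most $2n/L$ times in expectation. Hence some action $a$ at $s_j$ is used at most $2np_j/(LK_j)$ times in expectation, and each use contributes at most $1/6$ to the divergence between the laws of the data under $M_0$ and $M_{j,a}$.

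Each use of a first action $i>j$ contributes at most $p_i\log4^i\le2ip_i\le p_j/(LK_j)$, by the choice of the $p_i$. The divergence is therefore at most $4np_j/(3LK_j)$. Now (6) gives the first inequality for a pair $(j,a)$ that occurs for infinitely many $n$. The second holds because $\log\log(1/\Delta)\le2L$. □

Finally, let $\mathcal A$ be a Borel subset of a Polish space, with all actions feasible, and fix a dense sequence $a_1,a_2,\dots$. Put $J_{T+1}=0$ and define recursively
$$Q_k(x,a)=E\big[c_k+J_{k+1}(X_{k+1})\,\big|\,X_k=x,\ A_k=a\big],\qquad J_k(x)=\inf_iQ_k(x,a_i).$$

**Theorem 4.3:** There is one procedure with $I(M,\varepsilon)>0$ for every $\varepsilon>0$ and every $M$ in which each $Q_k(x,\cdot)$ is upper semicontinuous.

**Remark 4.1:** The condition is automatic for a countable discrete action set. By backward induction, it also holds when $\mathcal S$ is metric and the kernel is weakly continuous in $(x,a)$. Neither compactness nor a modulus of continuity is needed.

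*Proof.* Semicontinuity gives $Q_k(x,a)\ge J_k(x)$ for all $a$, so $J^*\ge J_1(x_1)$. Let $J_i^*$ and $C_i<\infty$ be the optimal cost and the total reachability when only $a_1,\dots,a_i$ are allowed. Backward induction and bounded convergence give $J_i^*\downarrow J_1(x_1)$, and hence $J_i^*\downarrow J^*$.

In Lemma 4.1, let the $i$-th procedure be that of Theorem 3.1(a), with these $i$ actions and tolerance $2^{-i}$. For any $i$ with $2^{-i}+J_i^*-J^*\le\varepsilon/2$, we obtain $I(M,\varepsilon)\ge c_04^{-i}/(108\,i^2C_i)$. □

We have not determined the exact price of having no parameter. It lies between the factors in Theorems 4.1 and 4.2.

## Appendix A. Proof of Lemma 3.2

Fix $M$, $\varepsilon$ and $r$, and let $\beta=rn$. All statements concern the first $n$ paths of a run, with $n$ sufficiently large. An event is *negligible* if its probability is $O(ne^{-\beta})$. An object is *fixed* if it depends neither on $n$ nor on the data. A fixed finite union of negligible events is negligible. For large $n$, every fixed task is admissible and every fixed test is in use.

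For a model $m$, let $p(\cdot|\xi)$ be the true law of the bin of the outcome, and define
$$D_m(\xi)=\sum_z\frac{(p(z|\xi)-q(z|\xi))^2}{p(z|\xi)+q(z|\xi)}.$$
Then $\sum_z(\sqrt p-\sqrt q)^2\le D_m\le\|p-q\|_1\le2$. The function $u(f,\omega)$ is increasing and subadditive in $f$, and
$$u(\theta^2f,\omega)\ge\theta\,u(f,\omega)\quad(0\le\theta\le1),\qquad\qquad U_\pi(f)\le\Big(\int f\,d\mu\Big)^{1/2}. \tag{7}$$

We need three preliminary results. The first is a variant of the Hellinger process bounds on total variation (Jacod and Shiryaev 2003, Chapter V).

**Lemma A1:** If $\pi$ fits $m$ and $F$ is a $[0,1]$-valued function of the sequence of bins, then
$$|E^\pi F-E^{m,\pi}F|\le10\,U_\pi(D_m).$$

*Proof.* Work under the true law of $\pi$. Let $z_k$ be the bin in period $k$, and put
$$\Lambda_k=\prod_{i\le k}\Big(\frac{q(z_i|\xi_i)}{p(z_i|\xi_i)}\Big)^{1/2},\qquad R_k=\sum_{i\le k}D_m(\xi_i).$$
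Let $V_k$ be the model's conditional expectation of $F$ given $z_1,\dots,z_k$. Both $\Lambda_k^2$ and $\Lambda_k^2V_k$ are supermartingales. Hence $E^\pi[\Lambda_T^2F]\le E^{m,\pi}F$, and
$$E^\pi F-E^{m,\pi}F\le E(1-\Lambda_T^2)_+\le2E(1-\Lambda_T)_+.$$
The same bound applies to $1-F$. It remains to show that $E(1-\Lambda_T)_+\le5U_\pi(D_m)$.

The variable $R_k$ is known before the $k$-th outcome, and the conditional mean of $\Lambda_{k-1}-\Lambda_k$ is at most $\Lambda_{k-1}D_m(\xi_k)/2$. For $s\in(0,1)$, let $\tau$ be the first $k\ge0$ at which $k=T$, $|\Lambda_k-1|>s$ or $R_{k+1}>s^2$. Then $R_\tau\le\min\{R_T,s^2\}$, and $\Lambda_{k-1}\le2$ for $k\le\tau$. Therefore
$$E(1-\Lambda_\tau)^2\le2(1-E\Lambda_\tau)\le2E\min\{R_T,s^2\}.$$
By Markov's inequality,
$$P(1-\Lambda_T>s)\le P(R_T>s^2)+2E\min\{R_T/s^2,1\}.$$
Integrate over $s\in(0,1)$, using $\int_0^1\min\{R/s^2,1\}\,ds\le2\min\{\sqrt R,1\}$. □

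The second result describes the tests (2). They are bounded substitutes for log-likelihood ratios, in the spirit of Baraud et al. (2017).

**Lemma A2:**

(a) For all $\ell$ and $\eta>0$ there is a fixed model $m$, with all levels at least $\ell$ and $\int D_m\,d\mu\le\eta$, whose rejection is negligible.

(b) Let $m$ and $\pi$ be fixed, and let $s<U_\pi(D_m)/9$. There is a fixed simple $\psi\ge0$ with $U_\pi(\psi)>s$ and the following property. Outside a negligible event, $N(\psi)<\beta$ whenever $m$ is unrejected, and also one path later.

*Proof.* Put $\eta_0=re^{-4T}$. We first show that
$$0\le f\le2\ \text{ and }\ \int f\,d\mu\le\eta_0\quad\Longrightarrow\quad P\big(N(f)>\beta\text{ at some time}\big)\le e^{-\beta}. \tag{8}$$
The contribution $Y$ of one path to $N(f)$ lies in $[0,2T]$ and has conditional mean at most $\eta_0$. Since $e^{2Y}\le1+e^{4T}Y$, the conditional mean of $e^{2Y}$ is at most $e^r$. So $Ee^{2N(f)}\le e^\beta$ after $n$ paths, and (8) follows from Markov's inequality.

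Next, let $p'$ be any probability vector, let $w$ be given by (2), and put $D'=\sum(p'-q)^2/(p'+q)$. Then $\sum p'w=-\sum qw=D'/8$ and $\sum(p'+q)w^2=D'/16$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\sum qe^w\le1,\qquad\sum p'e^{-w}\le1-D'/16. \tag{9}$$

(a) Choose the levels backward, starting from $\ell_{T+1}=\ell$. Once the bins of period $k$ are chosen, $p(\cdot|\xi)$ is a Borel map into a finite-dimensional simplex. By martingale convergence, its averages over the $\ell_k$-cells approach it in $L^1(\mu)$ as $\ell_k\to\infty$. After a small perturbation we obtain a positive rational $q$ such that $f=\|p-q\|_1$ satisfies $\int f\,d\mu\le\min\{\eta,\eta_0\}$.

For each test, (9) and $|e^w-1|\le1$ give $\sum pe^w\le1+f$. Thus $\exp\{N(w)-N(f)\}$ is a supermartingale, transition by transition. By Ville's inequality and (8), all $n$ tests satisfy $N(w)\le2\beta$ at all times, except with probability $(n+1)e^{-\beta}$.

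(b) Choose a simple $p'$ such that $f=\|p-p'\|_1$ satisfies $\int f\,d\mu\le\eta_0$. Let $w$ be its test, and let $w^*$ be defined by (2) with $p$ in place of $p'$. Then
$$p\,|w-w^*|=\frac{pq\,|p'-p|}{2(p+q)(p'+q)}\le\frac{|p'-p|}2 .$$
Applying (9) to $w^*$ therefore gives $\sum pe^{-w}\le1-D_m/16+f$. So $\exp\{N(D_m)/16-N(w)-N(f)\}$ is a supermartingale. By Ville's inequality and (8), outside a negligible event we have $N(D_m)\le16(2\beta+\beta+\beta)=64\beta$ whenever $m$ is unrejected.

By (7) and subadditivity, there is a simple $\tilde D$ with values in $[0,2]$ such that $\int|\tilde D-D_m|\,d\mu\le\eta_0$ and $U_\pi(\tilde D)>9s$. By (8), outside a further negligible event, $N(\tilde D)\le65\beta$ while $m$ is unrejected. One path later, $N(\tilde D)\le65\beta+2T<81\beta$. Take $\psi=\tilde D/81$. □

The third result is the central step. It says that when a phase ends, every fixed function that some simple policy can make large has been well sampled. Comparing each phase with the preceding one avoids the logarithm of the usual potential argument. A similar comparison across scales is used for greedy approximation by Binev et al. (2011).

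**Lemma A3:** Let $0\le j\le\bar\jmath$. Let $\pi$ be a fixed simple policy and $\psi\ge0$ a fixed simple function with $U_\pi(\psi)>2^{-j}$. Then the event that phase $j$ ends with $N(\psi)<\beta$ is negligible.

*Proof.* For $j=0$ there is no such $\psi$. Let $j\ge1$, put $\delta=2^{-j}$, and assume the result for $j-1$. We exclude finitely many negligible events, and then show that the event in the lemma leads to a contradiction.

*Step 1: only finitely many tasks are used.* By Lemmas A1 and A2(a) and by (7), there is a fixed model $m$, whose rejection is negligible, such that $(m,\pi,\psi)$ is a task with claim at least $\delta$. Let $i^*$ be its index. On the event in the lemma, this task is open throughout phase $j$.

Every path of the phase therefore comes from an open task in the fixed finite set
$$\mathcal I=\{i\le i^*:\text{ task $i$ has claim at least }\delta\}.$$
Tasks never reopen within a phase, so they are used in consecutive blocks, in increasing order. Below, $i$ ranges over the nonempty blocks. Let $N^0$ denote the counts at the start of the phase, and $N^i$ the counts after the last path of block $i$.

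For each task $(m_i,\pi_i,g_i)$ in $\mathcal I$ there is a fixed simple $\psi_i\ge0$ such that, outside a negligible event,
$$U_{\pi_i}(\psi_i)\ge\delta/100,\qquad N^i(\psi_i)<\beta. \tag{10}$$
Indeed, if $U_{\pi_i}(g_i)\ge\delta/50$, take $\psi_i=g_i/4$, and note that $N^i(g_i)\le\beta+T\max g_i<4\beta$. Otherwise Lemma A1 gives $U_{\pi_i}(D_{m_i})>0.098\,\delta$, and Lemma A2(b) applies with $s=\delta/100$.

Let $t$ be the length of the phase. In sums over paths $\omega$, the index $i$ denotes the block of $\omega$. By Lemma 3.1, outside a negligible event,
$$\sum_\omega u(\psi_i,\omega)\ge\frac{\delta t}{200}-\beta. \tag{11}$$

*Step 2: a decomposition of $\Xi$.* Fix $\ell$ such that all the $\psi_i$ are constant on the $\ell$-cells. From now on, "cell" means $\ell$-cell. Take the measure $\nu$ and the retained paths that ended the phase. Since $\ell(n)\ge\ell$, summation shows that (3) holds for these cells too. In particular, retained paths visit only cells with $\nu(B)>0$. Summing (3) over tasks and cells also gives $\nu(\Xi)\ge1/2$, so $\beta\le2\delta^2t/\kappa$ by (4).

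Put
$$L=4000^2,\qquad\lambda=1000\beta/\delta,\qquad W(B)=N^0(B)+\lambda\nu(B).$$
For each block $i$, divide $\Xi$ into three unions of cells:

- $G_i$ consists of the cells with $N^i(B)>LW(B)$;
- $H_i^-$ consists of the remaining cells with $N^0(B)<\lambda\nu(B)$;
- $H_i^+$ consists of all other cells.

For a path $\omega$ in block $i$, let $\Phi(\omega)$ be the sum of $\nu(B)/W(B)$ over the cells outside $G_i$ that it visits. Such cells have $W(B)>0$. A cell $B$ receives at most $LW(B)$ visits in total from the blocks for which it lies outside $G_i$. Hence
$$\sum_\omega\Phi(\omega)\le L\nu(\Xi). \tag{12}$$

*Step 3: the cells outside $G_i$.* A path that visits $H_i^-$ has $\Phi(\omega)\ge1/(2\lambda)$. By (12),
$$\sum_\omega u(\psi_i\mathbf 1_{H_i^-},\omega)\le2\lambda L\nu(\Xi). \tag{13}$$

For a retained path, let $\Gamma(\omega)$ be the sum of $\psi_i(B)W(B)/\nu(B)$ over the cells of $H_i^+$ that it visits. Then $u(\psi_i\mathbf 1_{H_i^+},\omega)\le(\Phi(\omega)\Gamma(\omega))^{1/2}$. On $H_i^+$ we have $W\le2N^0$. By (3) and (10), the sum of $\Gamma$ over the retained paths of block $i$ is thus at most $2t_iN^0(\psi_i)\le2t_i\beta$. The Cauchy–Schwarz inequality and (12) give
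$$\sum_{\omega\text{ retained}}u(\psi_i\mathbf 1_{H_i^+},\omega)\le\big(2L\nu(\Xi)\beta t\big)^{1/2}. \tag{14}$$

*Step 4: the cells of $G_i$.* Put $\psi_i'=L\psi_i\mathbf 1_{G_i}$. By the definition of $G_i$, we have $\sum_B\psi_i'(B)W(B)\le N^i(\psi_i)<\beta$. Therefore
$$N^0(\psi_i')<\beta,\qquad\int\psi_i'\,d\nu<\frac\beta\lambda=\frac\delta{1000}. \tag{15}$$

The sets $G_i$ are random, but they range over the fixed finite family of unions of cells. Apply the induction hypothesis to every pair $(\pi_i,L\psi_i\mathbf 1_G)$ with $i\in\mathcal I$, $G$ in this family and $U_{\pi_i}(L\psi_i\mathbf 1_G)>2\delta$. Outside a negligible event, the first part of (15) then forces $U_{\pi_i}(\psi_i')\le2\delta$.

Likewise, apply Lemma 3.1 to each of the finitely many fixed assignments of such sets to the tasks in $\mathcal I$. Outside a negligible event,
$$\sum_\omega u(\psi_i',\omega)\le4\delta t+\beta.$$

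By considering whether or not $\sum_k\psi_i'(\xi_k)\le1$, we see that
$$u(\psi_i\mathbf 1_{G_i},\omega)\le\frac{u(\psi_i',\omega)}{4000}+\sum_k\psi_i'(\xi_k).$$
Sum over the retained paths, and bound the last term using (3) and the second part of (15). This gives
$$\sum_{\omega\text{ retained}}u(\psi_i\mathbf 1_{G_i},\omega)\le\frac{2\delta t}{1000}+\beta. \tag{16}$$

*Step 5: the contradiction.* The paths set aside contribute at most $\delta t/1000$ to the left side of (11). Combining (11), (13), (14) and (16) by subadditivity, and then using (4), we obtain
$$\frac{2\delta t}{1000}\le2\beta+2\lambda L\nu(\Xi)+\big(2L\nu(\Xi)\beta t\big)^{1/2}\le\Big(\frac4\kappa+\frac{2000L}\kappa+\sqrt{\frac{2L}\kappa}\,\Big)\delta t<\frac{\delta t}{1000}.$$
This is impossible, and the induction is complete. □

We now finish the proof of Lemma 3.2.

*Overoptimistic models are rejected.* Consider a fixed task with $J(\pi)>J^m(\pi)+\varepsilon/8$. Since $J(\pi)\le E^\pi F_m$, Lemma A1 gives $U_\pi(D_m)/9>\varepsilon/720\ge2^{-\bar\jmath}$. Take $\psi$ from Lemma A2(b) with $s=2^{-\bar\jmath}$. If exploration ends with $m$ unrejected, then $N(\psi)<\beta$ outside a negligible event. By Lemma A3, it is therefore negligible that exploration ends with $m$ unrejected.

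*Good models survive.* Fix $v>J^*$. Backward induction gives an optimal deterministic Markov policy with Borel decision rules. By martingale convergence, some simple policy $\pi$ differs from it only on a set of periods and states of arbitrarily small $\mu$-measure. The two policies can be coupled to agree until that set is visited, so we can arrange that $J(\pi)<v$.

If all levels of $m$ are at least $\ell$, then $E^\pi F_m\le J(\pi)+T2^{-\ell}$. Lemmas A1 and A2(a) thus provide a fixed task $(m,\pi,0)$ with $J^m(\pi)\le v$, whose model is rejected only on a negligible event.

Outside a negligible event, $\pi_v$ therefore exists and comes from the fixed finite set of tasks up to this one. The argument for overoptimistic models applies to each of them. Hence, if exploration ends,
$$\pi_v\text{ exists and }J(\pi_v)\le v+\varepsilon/8. \tag{17}$$
Step (iii) can examine only a fixed finite set of values $v$, so we may assume (17) for all of them that exceed $J^*$.

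*The bisection is correct.* By Hoeffding's inequality, each sample mean in step (iii) is within $h/16$ of its expectation, except with probability $2e^{-\beta}$. Assume that all of them are. We check that each step preserves
$$b-h\le J^*\le J(\text{incumbent})\le b,$$
which holds initially.

If $\pi_v$ is accepted, then $J(\pi_v)\le v+h/4=b-h/4$, which is the new value of $b$. The lower bound $b-h$ is unchanged.

If no policy is accepted, then $v\le J^*$. Otherwise (17) and $\varepsilon<h$ would give a sample mean of at most $v+3h/16$. So $J^*\ge b-h/2\ge b-3h/4$, which is the new lower bound.

At termination $h\le\varepsilon$, and the incumbent costs at most $J^*+\varepsilon$. □
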